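\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{{\mathrm{T}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\pool}{{\mathrm{pool}}}
\newcommand{\LC}{{\mathrm{LC}}}
\newcommand{\Disc}{\mathrm{Disc}}

\title{\bf Exact Efficiency Bounds for Federated Multi-source Learning under Sparse Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When responses are observed in several source populations but not in the target, pooling the sources can be much more efficient than linearly combining single-source estimators. We determine how much of this gain survives when the sources may only send summaries. We consider bounded estimating functions, a fixed number of sources with sample sizes of order $n$, and $p\to\infty$ auxiliary covariates that are i.i.d.\ in the target population. The density ratios and the outcome law depend on a fixed number of these covariates, at unknown positions. For every fixed communication schedule, we prove a local asymptotic minimax bound with an explicit covariance matrix $\Sigma_k$. It holds for all protocols in which each source discloses $o\{\min(p^{k+1},np)\}$ bits of information. If each source can select and fit its own models, an estimator based on $k$-way subgroup tables matches the bound with any budget of larger order than $p^k+\log(np)$. The match is exact for categorical covariates and arbitrarily close otherwise. The best variance is therefore a step function of the order of the budget. When the sources shift disjoint sets of covariates whose effects on the outcome are of order $n^{-1/2}$, the linear combination estimator is optimal among all one-round protocols with $o(p)$ bits. In an example with $g$ sources, its variance is almost $2^{g-1}$ times the pooled variance.
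\end{abstract}

\section{Introduction}

Multi-source learning estimates a parameter of a target population, where only covariates are recorded, from labeled samples collected elsewhere. When the sources differ in their covariate distributions, the way they are combined matters. One may average the estimators obtained from the separate sources, or reweight the union of the samples. Zhan, Kim and Qiu (2025) developed both procedures by high-dimensional calibration, and showed that the second is more efficient when the working models are correct. They also observed that only the first applies directly in a federated network, where records cannot leave their site. This raises a basic question. Is the loss of efficiency a defect of one estimator, or is it the price of federation? More precisely, what is the smallest variance that summaries of a given size can achieve?

Existing work analyzes particular procedures. Meta-analysis loses nothing in regular parametric models (Lin and Zeng, 2010), and semiparametric bounds for pooled data are known (Li and Luedtke, 2023). Han et al.\ (2021) aggregate site-specific estimators in one round. Guo, Karimireddy and Jordan (2024) improve on meta-analysis by first exchanging propensity models, and Li and Duan (2024) reach the pooled bound in two rounds. Khellaf, Bellet and Josse (2024) compare several federated estimators under linear outcome models. These results do not say what is possible for an arbitrary summary.

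Lower bounds under communication constraints do cover arbitrary summaries, but they usually concern rates (Duchi et al., 2014; Braverman et al., 2016). In our problem one short message from one source already gives the rate $n^{-1/2}$, so the whole question lies in the variance. The closest lower bounds are for hidden correlations and for sketches of tables. Building on Shamir (2014), Dagan and Shamir (2018) show that finding a weak $k$-way correlation takes about $p^k$ bits when $n$ is a large power of $p$. Liberty et al.\ (2016) show that, for worst-case databases, one can do little better in sketching $k$-way tables than to release the tables or a sample of rows. The same two scales appear below. An efficiency bound needs more, however. It must show that a short message carries \emph{no} first-order information about a hidden interaction, and it must allow $p$ to exceed $n$.

In this work, we derive the efficiency bound of federated estimation under sparse covariate shift, with auxiliary covariates that are i.i.d.\ in the target. The obstacle to pooled efficiency is simple to describe. The pooled weight of a record depends on the shifts of all sources. A source can find its own shifted covariates, but not those of a source it has not heard from. Its summary must therefore serve every position that those covariates might occupy.

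The paper makes three contributions. First, we prove a local asymptotic minimax theorem for every fixed communication schedule and arbitrary, possibly randomized, messages. The bound has the same form as the pooled bound, with the pooled density ratio replaced by the solution of a linear equation that encodes the schedule and the budgets. Second, we show that subgroup tables match the bound when each source can select and fit its own models. This determines the local minimax risk for budgets strictly between consecutive critical orders. Third, we give conditions under which the linear combination estimator of Zhan, Kim and Qiu (2025) cannot be improved, and we determine what each source must disclose to recover their pooled variance. To our knowledge, no exact efficiency bound between these two estimators was previously available.

Section~\ref{sec:setting} gives the setting and an example. Section~\ref{sec:ratio} defines the bound, and Section~\ref{sec:tables} constructs the estimator. Section~\ref{sec:asym} states the main results, Section~\ref{sec:num} evaluates them in the example, and Section~\ref{sec:disc} discusses their limits. All proofs are in the Supplementary Material.

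\section{Setting and Examples}\label{sec:setting}

Let $Y$ be the response, $Z$ the target covariates, $W=(W_1,\ldots,W_p)$ the auxiliary covariates, and $X=(Z,W)$. The target site has an i.i.d.\ sample $\cS_0$ of $n$ observations of $X$ from the population $\Q$. Source $u\in[g]=\{1,\ldots,g\}$ has an i.i.d.\ sample $\cS_u$ of $n_u$ observations of $(X,Y)$ from $\F_u$. The samples are independent, $g$ is fixed, $n_u/n\to c_u\in(0,\infty)$, and $p\to\infty$ with $n$. The parameter $\beta_0\in\mathbb{R}^q$ solves
\begin{equation}\label{eq:ee}
\E_\Q\{S_a(Y,Z)+S_b(Z;\beta)\}=0 .
\end{equation}
This form covers means and the coefficients of linear and generalized linear working models. Let $w_u=d\Q_X/d\F_{u,X}$ be the density ratio of source $u$.

\begin{condition}\label{c:transfer}
The law of $Y$ given $X$ is the same in all populations, and $c_0\le w_u\le c_0^{-1}$ for a constant $c_0>0$.
\end{condition}

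For a fixed integer $d$, a \emph{placement} is an injective map $\pi:[d]\to[p]$. For $A\subseteq[d]$, write $U_A=(Z,(W_{\pi(t)})_{t\in A})$, and let $U=U_{[d]}$.

\begin{condition}\label{c:sparse}
Under $\Q$, the variables $Z,W_1,\ldots,W_p$ are independent, and the $W_j$ have a common law $\nu$ on a Euclidean space. There are sets $J_0,J_1,\ldots,J_g$ with union $[d]$ such that $w_u$ is a function of $U_{J_u}$, and the law of $Y$ given $X$ depends only on $U_{J_0}$. These sets, functions and laws do not change with $n$. The placement $\pi$ is unknown.
\end{condition}

\begin{condition}\label{c:ee}
The solution $\beta_0$ of \eqref{eq:ee} is unique in a compact convex set $\Theta$ and lies in its interior. The function $S_b$ is continuously differentiable in $\beta$. The functions $S_a$, $S_b$ and $\partial_\beta S_b$ are bounded, and $V_0=\E_\Q\{\partial_\beta S_b(Z;\beta_0)\}$ is nonsingular.
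\end{condition}

Let $P_\pi$ denote the joint law of all samples, and define
\[
m=\E(S_a\mid X),\qquad \varepsilon=S_a-m,\qquad \Omega=\mathrm{Var}(S_a\mid X),\qquad \psi=m+S_b(Z;\beta_0).
\]
The functions $m$, $\Omega$ and $\psi$ depend only on $U_{J_0}$.

\medskip
\noindent{\bf Federated protocols.}
A \emph{schedule} is a fixed finite sequence of messages. It specifies the sender of each message and the earlier messages that it may read, which include the sender's own. Every source sends at least one message. A \emph{protocol} makes each message a measurable function of the messages it reads, the sender's sample, the whole target sample, a shared random seed and the sender's private seed. Messages and seeds take values in standard Borel spaces. The estimator $\widehat\beta$ is a function of the target sample, all messages and the shared seed.

Source $u$ \emph{hears from} source $v$ if a chain of messages, each read by the next, leads from a message of $v$ to a message of $u$. Let $H_u$ consist of $u$ and the sources it hears from, and set
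\[
K_u=J_0\cup\bigcup_{v\in H_u}J_v .
\]
In a \emph{one-round} schedule, $H_u=\{u\}$. If all sources speak, read each other and speak again, then $K_u=[d]$ for all $u$.

Let $M_u$ collect the messages of source $u$. Let $O_u$ collect all samples and seeds other than the sample and the private seed of $u$. The \emph{disclosure} of source $u$ is the conditional mutual information
\[
\Disc_u=\max_\pi I_{P_\pi}(\cS_u;M_u\mid O_u).
\]
If $M_u$ consists of $B$ bits, then $\Disc_u\le B\log 2$. If $M_u$ is $\epsilon$-differentially private for each value of $O_u$, then any two samples give a likelihood ratio of at most $e^{n_u\epsilon}$. In that case $\Disc_u\le n_u\epsilon$, however long the messages are.

\medskip
\noindent{\bf Motivating example.}
Suppose that the auxiliary covariates are binary and that each of $g\ge2$ sources over-samples a different subgroup. Specifically, let $W_j=\pm1$ with equal probability under $\Q$, let $c_u=1$, and let
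\begin{equation}\label{eq:example}
1/w_u=1+\rho W_{\pi(u)},\qquad 0<\rho<1,\qquad J_u=\{u\},\qquad J_0=[d]\setminus[g].
\end{equation}
Each density ratio is log-linear with one nonzero slope. A subgroup that is rare in one source is well represented in the others, so pooling is valuable. Yet no source can tell from its own data which subgroups the others lack.

\section{The Federated Density Ratio}\label{sec:ratio}

A \emph{split} is a vector $\alpha=(\alpha_1,\ldots,\alpha_g)$ of functions of $U$ with $\sum_u\alpha_u=1$, as in multiple importance sampling (Veach and Guibas, 1995). Suppose that source $u$ supplies a debiased estimate of $\E_\Q(\alpha_uS_a)$. Adding these estimates and solving \eqref{eq:ee} leads to the asymptotic covariance
\[
\Sigma(\alpha)=V_0^{-1}\Big\{\E_\Q(\psi\psi^\T)+\sum_{u}c_u^{-1}\E_\Q(w_u\alpha_u^2\,\Omega)\Big\}V_0^{-\T}.
\]
Let $\omega_\pool=(\sum_uc_u/w_u)^{-1}$, which is proportional to the density ratio of the pooled sources. With correct working models, the pooled estimator and the optimal linear combination estimator of Zhan, Kim and Qiu (2025) have covariances
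\begin{align*}
\Sigma_\pool&=V_0^{-1}\big\{\E_\Q(\psi\psi^\T)+\E_\Q(\omega_\pool\Omega)\big\}V_0^{-\T},\\
\Sigma_\LC&=V_0^{-1}\Big[\E_\Q(\psi\psi^\T)+\Big\{\sum_uc_u\{\E_\Q(w_u\Omega)\}^{-1}\Big\}^{-1}\Big]V_0^{-\T}.
\end{align*}
The first corresponds to the split $\alpha_u=c_u\omega_\pool/w_u$.

We now restrict the splits. Fix nonnegative integers $k=(k_1,\ldots,k_g)$; a single integer $k$ means that all entries are equal. Let $\cH$ be the space of functions of $U$ that are square integrable under $\Q$. Let $\cH_u\subseteq\cH$ consist of the sums of functions that each depend on $U_{K_u}$ and on at most $k_u$ further coordinates. Let $\Pi_u$ be the orthogonal projection onto $\cH_u$. A split is \emph{admissible} if $\alpha_u\in\cH_u$ for every $u$.

\begin{proposition}\label{p:omega}
Under Conditions \ref{c:transfer} and \ref{c:sparse}, there is a unique $\omega_k\in\cH_1+\cdots+\cH_g$ such that
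\begin{equation}\label{eq:omega}
\sum_{u=1}^g\frac{c_u\,\Pi_u\omega_k}{w_u}=1 .
\end{equation}
The split $\alpha_u^*=c_u\Pi_u\omega_k/w_u$ is admissible. For every admissible split $\alpha$ and every bounded function $f$ of $U_{J_0}$,
\begin{equation}\label{eq:pyth}
\sum_uc_u^{-1}\E_\Q(fw_u\alpha_u^2)=\E_\Q(f\omega_k)+\sum_uc_u^{-1}\E_\Q\{fw_u(\alpha_u-\alpha_u^*)^2\}.
\end{equation}
\end{proposition}

We call $\omega_k$ the \emph{federated density ratio}, and define
\begin{equation}\label{eq:Sigma}
\Sigma_k=V_0^{-1}\big\{\E_\Q(\psi\psi^\T)+\E_\Q(\omega_k\Omega)\big\}V_0^{-\T}.
\end{equation}
By \eqref{eq:pyth}, $\Sigma_k=\Sigma(\alpha^*)\preceq\Sigma(\alpha)$ for every admissible $\alpha$. In particular, $\Sigma_k$ is nonincreasing in each $k_u$. It equals $\Sigma_\pool$ when every $\Pi_u$ is the identity. The optimal split does not involve the estimating function.

\section{Multi-source Estimation from Subgroup Tables}\label{sec:tables}

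Source $u$ first uses $\cS_u$ and $\cS_0$ to select a set $\widehat J_u$ of at most $d$ covariates. It also fits $\widehat w_u$ and $\widehat m_u$ by cross-fitting (Chernozhukov et al., 2018): both samples are halved, and each observation is evaluated with the fit from the other halves. For a function $\phi$ of $X$, let
\[
\widehat\theta_u(\phi)=\frac1{n_u}\sum_{i\in\cS_u}\phi(X_i)\widehat w_u(X_i)\{S_a(Y_i,Z_i)-\widehat m_u(X_i)\}+\frac1n\sum_{i\in\cS_0}\phi(X_i)\widehat m_u(X_i).
\]
Fix a finite partition of the range of $Z$ and a finite partition of the common range of the $W_j$. A \emph{cell} of several covariates is a product of members of these partitions. Cells with no target observation are ignored. For categorical covariates, meaning that $Z$ and $W_j$ take finitely many values, we use the partitions into single values. Fix any sequence $R_n\to\infty$.

\begin{enumerate}
\item Each message of source $u$ carries the union of $\widehat J_u$ and the sets carried by the messages it reads. Let $\widehat K_u$ be the set in its last message.

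\item That last message also reports, for each cell $C$ of $(Z,W_{\widehat K_u})$, the estimate $\widehat\theta_u(1_C)$ and the average $\bar w_u(C)$ of $\widehat w_u$ over the target observations in $C$. Both are rounded to precision $1/n$.

\item For each nonempty set $A$ of at most $k_u$ covariates outside $\widehat K_u$, and each cell $C'$ of $W_A$, it reports $\widehat\theta_u(1_{C\times C'})$. This entry is encoded as
\begin{equation}\label{eq:code}
\sqrt n\,\{\widehat\theta_u(1_{C\times C'})-\widehat\theta_u(1_C)\,\widehat\Q(C')\},
\end{equation}
with coordinates clipped to $[-R_n,R_n]$ and rounded to precision $1/R_n$. Here $\widehat\Q$ is the empirical distribution of $\cS_0$.

\item The target keeps only the tables with $A\subseteq\bigcup_v\widehat K_v$. With $\alpha_u$ restricted to the span of the retained indicators of source $u$, it computes
\begin{equation}\label{eq:qp}
\widehat\alpha=\operatorname*{argmin}_{\alpha:\ \sum_u\alpha_u=1}\ \sum_u\frac1{n_u}\sum_{i\in\cS_0}\bar w_u(X_i)\,\alpha_u^2(X_i).
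\end{equation}
\end{enumerate}
The target obtains $\widehat\theta_u(\widehat\alpha_u)$ from the decoded tables by linearity. The \emph{table estimator} $\widehat\beta_{\rm tab}$ minimizes over $\Theta$ the Euclidean norm of
\[
\sum_u\widehat\theta_u(\widehat\alpha_u)+\frac1n\sum_{i\in\cS_0}S_b(Z_i;\beta).
\]

Source $u$ sends $O\{p^{k_u}\log R_n+\log(np)\}$ bits, and only $O\{\log(np)\}$ bits if $k_u=0$. Alternatively, it can replace step 3 by sending the cell labels of all its covariates and the summands of $\widehat\theta_u(1)$, rounded to precision $1/n$. This takes $O\{n(p+\log n)\}$ bits and lets the target compute tables of every order.

\section{Asymptotic Results}\label{sec:asym}

Efficiency is assessed over shrinking neighborhoods, as usual. Let $\mathcal N_n(\delta)$ consist of the laws obtained from some $P_\pi$ by multiplying $\Q_X$ by $1+n^{-1/2}\eta_0(U)$, and the common conditional law of $Y$ by $1+n^{-1/2}\eta_1(Y,U)$. Here
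\[
|\eta_0|\le\delta,\qquad|\eta_1|\le\delta,\qquad\E_\Q\eta_0=0,\qquad\E(\eta_1\mid U)=0 .
\]
Every such law is transferable, and its density ratios and outcome law involve at most $d$ auxiliary covariates. The shifted covariates outside $J_0$ may now have effects of order $n^{-1/2}$ on the outcome. Let $\beta(P)$ be the parameter under $P$. For $a\in\mathbb R^q$ and a continuous nondecreasing loss $\ell:[0,\infty)\to[0,\infty)$, define
\[
\mathcal R(\widehat\beta)=\lim_{\delta\to\infty}\liminf_{n\to\infty}\sup_{P\in\mathcal N_n(\delta)}\E_P\,\ell\big(\sqrt n\,|a^\T\{\widehat\beta-\beta(P)\}|\big),
\qquad
r(\Sigma)=\E\,\ell\big(|N(0,a^\T\Sigma a)|\big).
\]

\begin{theorem}\label{t:lower}
Suppose that Conditions \ref{c:transfer}--\ref{c:ee} hold, and fix a schedule and a vector $k$. Consider any sequence of protocols such that
\begin{equation}\label{eq:budget}
\Disc_u=o\{\min(p^{k_u+1},np)\}
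\end{equation}
for every source with $k_u<d-|K_u|$. The other sources are unrestricted. Then every estimator satisfies $\mathcal R(\widehat\beta)\ge r(\Sigma_k)$.
\end{theorem}

Theorem~\ref{t:lower} requires no relation between $n$ and $p$, and no linearity or regularity of the estimator. The protocol may depend on everything in Condition~\ref{c:sparse} except the placement. The proof shows that the messages have asymptotically the same law whether the outcome regression in source $u$ is perturbed in a direction $h$ or in the direction $\Pi_uh$. The federated experiment thus reduces to an ordinary parametric one.

For the matching upper bound, the single-source fits must work.

\begin{condition}\label{c:fit}
The fits $\widehat w_u$ and $\widehat m_u$ are uniformly bounded. Under $P_\pi$, uniformly in $\pi$, the $L_2(\Q)$ errors $\|\widehat w_u-w_u\|$ and $\|\widehat m_u-m\|$ are $o_p(1)$, their product is $o_p(n^{-1/2})$, and $\widehat J_u=\pi(J_0\cup J_u)$ with probability tending to one.
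\end{condition}

This is the usual product-rate condition together with consistent selection. For categorical covariates it needs no working models.

\begin{proposition}\label{p:cat}
Suppose that Conditions \ref{c:transfer}--\ref{c:ee} hold, the covariates are categorical, and $\log p=o(n)$. Suppose also that $m$ depends on every coordinate in $J_0$, and that $w_u$ depends on every coordinate in $J_u$. Then Condition~\ref{c:fit} holds for fits that use only the data, $d$, and the bounds in Conditions \ref{c:transfer} and \ref{c:ee}.
\end{proposition}

\begin{theorem}\label{t:upper}
Suppose that Conditions \ref{c:transfer}--\ref{c:fit} hold. There is an admissible split $\alpha^\circ$, depending on the partitions, such that for every $\delta$ and every sequence $P_n\in\mathcal N_n(\delta)$,
\[
\sqrt n\,\{\widehat\beta_{\rm tab}-\beta(P_n)\}\overset d\to N\{0,\Sigma(\alpha^\circ)\}\quad\text{under }P_n .
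\]
For categorical covariates, $\Sigma(\alpha^\circ)=\Sigma_k$. In general, $\Sigma(\alpha^\circ)\to\Sigma_k$ along any refining sequence of partitions that generates the Borel sets.
\end{theorem}

Together, the two theorems give the exact local minimax risk.

\begin{corollary}\label{co:exact}
Suppose that Conditions \ref{c:transfer}--\ref{c:fit} hold and $\ell$ is bounded. Let the budgets $B_u$ satisfy
\[
p^{k_u}+\log(np)=o(B_u)\quad\text{and}\quad B_u=o\{\min(p^{k_u+1},np)\}.
\]
Then the infimum of $\mathcal R(\widehat\beta)$, over all protocols and estimators that follow the schedule with at most $B_u$ bits from source $u$, equals $r(\Sigma_k)$.
\end{corollary}

Additional bits are therefore useless, to first order, until the budget reaches the next critical order. For instance, let $p\ge n$. Then tables that stratify by one additional covariate at a time are as good as any summaries with $o(np)$ bits. The next result describes the first step.

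\begin{corollary}\label{co:lc}
Suppose that Conditions \ref{c:transfer}--\ref{c:ee} hold, $\E_\Q\Omega$ is nonsingular, the sets $J_0,\ldots,J_g$ are disjoint, and the $w_u$ do not depend on $Z$. Then every one-round protocol with $\max_u\Disc_u=o(p)$ satisfies $\mathcal R(\widehat\beta)\ge r(\Sigma_\LC)$.
\end{corollary}

The disjointness matters. If every $J_u$ is contained in $J_0$, each source can learn all the relevant positions from its own outcome regression, and $\Sigma_0=\Sigma_\pool$ in one round.

To describe the last step, let $\kappa_u$ be the smallest value of $k_u$ for which $\omega_\pool\in\cH_u$. This is the interaction order of the pooled density ratio in the covariates that source $u$ has not heard about.

\begin{corollary}\label{co:pool}
Suppose that Conditions \ref{c:transfer}--\ref{c:ee} hold and $\Omega$ is positive definite almost surely. Let $a\ne0$, and let $\ell$ be bounded and strictly increasing.
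\begin{itemize}
\item[(i)] If some source has $\kappa_u\ge1$ and $\Disc_u=o\{\min(p^{\kappa_u},np)\}$, then $\mathcal R(\widehat\beta)>r(\Sigma_\pool)$, whatever the other sources send.
\item[(ii)] Under Condition~\ref{c:fit}, the table estimator comes arbitrarily close to $\Sigma_\pool$ with
$O[\min\{p^{\kappa_u}\log R_n+\log(np),\,n(p+\log n)\}]$ bits from source $u$. It attains $\Sigma_\pool$ for categorical covariates.
\end{itemize}
\end{corollary}

\section{Numerical Illustration}\label{sec:num}

All the steps can be computed in the motivating example.

\begin{proposition}\label{p:example}
In example \eqref{eq:example}, $\kappa_u=g-|H_u|$ for every schedule. For the one-round schedule and $0\le k\le g-1$,
\[
\E_\Q(\omega_k\Omega)=\frac{\E_\Q\Omega}{g(1-\rho^2)\,\mathrm{RE}_k},
\]
where $\mathrm{RE}_k=z_0$ is computed from $z_{k+1}=0$ and
\begin{equation}\label{eq:rec}
z_j=\frac{b_j(b_j+z_{j+1})}{b_j+(1-\rho^2)z_{j+1}},\qquad b_j=\binom{g-1}{j}.
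\end{equation}
Moreover, $1=\mathrm{RE}_0<\mathrm{RE}_1<\cdots<\mathrm{RE}_{g-1}$, and $\mathrm{RE}_k\to\sum_{j\le k}b_j$ as $\rho\to1$.
\end{proposition}

Thus $\mathrm{RE}_k$ is the factor by which the source part of the variance improves on the linear combination estimator. It is the full variance ratio when $\psi=0$, as for the mean of an outcome that is independent of $X$ under $P_\pi$. Table~\ref{tab} lists some values.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccccc}
\hline
 & $k=0$ & $k=1$ & $k=2$ & $k=3$ & $k=4$ (pooled)\\ \hline
$\rho=0.80$ & 1 & 2.049 & 2.245 & 2.272 & 2.275\\
$\rho=0.95$ & 1 & 3.597 & 5.255 & 5.768 & 5.853\\
$\rho=0.99$ & 1 & 4.631 & 8.976 & 11.258 & 11.757\\
$\rho\to1$ & 1 & 5 & 11 & 15 & 16\\ \hline
\end{tabular}
\caption{Optimal one-round efficiency gain $\mathrm{RE}_k$ for $g=5$ sources, computed from \eqref{eq:rec}.}
\label{tab}
\end{table}

The example has three further consequences. First, if $g\ge3$ and $p\ge n$, pooled efficiency in one round requires a disclosure of order $np$ from every source. This is the size of its covariate matrix, whereas two rounds need only $O\{\log(np)\}$ bits under Condition~\ref{c:fit}. Second, passing a message once along the sites does not remove the obstacle, because the first site hears from nobody. Third, if $n=o(p)$, no one-round protocol that is $\epsilon$-differentially private for a fixed $\epsilon$ improves on $\Sigma_\LC$.

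\section{Discussion}\label{sec:disc}

In the sparse model considered here, the gap between pooling and linear combination is an information limit whenever the sources cannot locate each other's shifts. Equation \eqref{eq:omega} gives its exact size. The loss comes from covariates that are strongly shifted but only weakly related to the outcome. They cannot be ignored, since effects of order $n^{-1/2}$ would then bias the estimator at first order. They also cannot be found from the outcome regression. Exchanging the lists of shifted covariates removes the loss at a cost of $O(\log p)$ bits.

The results have several limits. The exact formula uses i.i.d.\ auxiliary covariates in the target, although each $W_j$ may be a block of dependent variables. The numbers $d$ and $g$ are fixed, and the schedule does not depend on the data. At budgets of exactly the order $p^k$ or $np$, we only bracket the risk between steps. Finally, Theorem~\ref{t:upper} assumes that both nuisance functions are estimated consistently. Attaining $\Sigma_k$ together with the multiple robustness of Zhan, Kim and Qiu (2025) is left open.

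\clearpage
\begin{center}{\Large\bf Supplementary Material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

Constants $C$ do not depend on $n$, $p$ or $\pi$. Under $P\in\mathcal N_n(\delta)$, the left side of \eqref{eq:ee} and its derivative change by $O(n^{-1/2})$, uniformly on $\Theta$. By Condition~\ref{c:ee} and the inverse function theorem, $\beta(P)$ exists and is unique for large $n$. A Taylor expansion gives, uniformly over $\mathcal N_n(\delta)$,
\begin{equation}\label{eq:deriv}
\sqrt n\,\{\beta(P)-\beta_0\}=-V_0^{-1}\{\E_\Q(\psi\eta_0)+\E_\Q(\varepsilon\eta_1)\}+o(1).\tag{S0}
\end{equation}

\section{Proof of Proposition \ref{p:omega}}

For $A\subseteq[d]$, let
\[
D_Ah=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\,\E_\Q(h\mid U_{A'}).
\]
These are the components of the ANOVA decomposition given $Z$ (Efron and Stein, 1981). They are mutually orthogonal projections that sum to the identity. The function $D_Ah$ depends only on $U_A$ and integrates to zero against $\nu$ in each coordinate $t\in A$. If $h$ depends only on $U_{A'}$, then $D_Ah=0$ unless $A\subseteq A'$. Hence
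\[
\Pi_u=\sum_{A:\ |A\setminus K_u|\le k_u}D_A .
\]
Multiplication by a bounded function of $U_{K_u}$ is self-adjoint and preserves $\cH_u$, so it commutes with $\Pi_u$. This applies to $w_u$, $1/w_u$ and $f$.

The space $\cH_+=\sum_u\cH_u$ is a finite orthogonal sum of ranges of the $D_A$, so it is closed. It contains the constants. The operator $\mathcal T=\sum_uc_uw_u^{-1}\Pi_u$ is self-adjoint and preserves $\cH_+$. For $h\in\cH_+$,
\[
\langle h,\mathcal Th\rangle\ge c_0\min_uc_u\sum_u\|\Pi_uh\|^2\ge c_0\min_uc_u\,\|h\|^2 .
\]
Thus $\mathcal T\omega_k=1$ has a unique solution in $\cH_+$, and $\alpha^*$ is admissible. For admissible $\alpha$ we have $f\alpha_u\in\cH_u$, and therefore
\[
\sum_uc_u^{-1}\E_\Q(fw_u\alpha_u\alpha_u^*)=\sum_u\langle f\alpha_u,\Pi_u\omega_k\rangle=\sum_u\langle f\alpha_u,\omega_k\rangle=\E_\Q(f\omega_k).
\]
Apply this to $\alpha$ and to $\alpha^*$, and expand the square in \eqref{eq:pyth}. \qed

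\section{Proof of Theorem \ref{t:lower}}

\subsection{A decoupling inequality}

We use the convex distance inequality of Talagrand (1995, Theorem 4.1.1) in the following form. Let $\xi$ consist of independent blocks, each taking values among the standard basis vectors of a Euclidean space. If $F$ is convex and $L$-Lipschitz, then
\[
\Pr\{|F(\xi)-\operatorname{med}F(\xi)|\ge x\}\le4\exp\{-x^2/(8L^2)\}.
\]
This form follows because the blocks have diameter $\sqrt2$, so the Euclidean distance to the convex hull of a set is at most $\sqrt2$ times the convex distance to the set. Consequently $F(\xi)-\E F(\xi)$ is sub-Gaussian with variance proxy $CL^2$.

The next lemma combines this with the information inequality of Russo and Zou (2016) and Xu and Raginsky (2017). A related fact about projections of large Gaussian sets underlies Chakrabarti and Regev (2012).

\begin{lemma}\label{l:one}
Let $\xi$ be as above, and let $M$ be any random variable. Let $T,T'$ be i.i.d.\ on a finite set and independent of $(\xi,M)$. Given deterministic vectors $v_\tau$ indexed by that set, put
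\[
\gamma=\E\langle v_T,v_{T'}\rangle^2,\qquad\Delta=\langle v_T,\xi-\E\xi\rangle .
\]
If $G$ is a difference of two convex $1$-Lipschitz functions and $|\Psi|\le1$, then
\[
\Big|\E\big(\Psi(M,T)\,[G(\Delta)-\E\{G(\Delta)\mid T\}]\big)\Big|\le C\{\gamma\,I(\xi;M)\}^{1/4},
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
The squared eigenvalues of $\E(v_Tv_T^\T)$ sum to $\gamma$. For $\vartheta>0$, let $\widetilde v_\tau$ be the projection of $v_\tau$ onto the eigenvectors with eigenvalues at most $\vartheta$. The other eigenvalues sum to at most $\gamma/\vartheta$, so $\E|v_T-\widetilde v_T|^2\le\gamma/\vartheta$. The covariance matrix of $\xi$ is bounded by the identity, and $G$ is $2$-Lipschitz. Replacing $v_T$ by $\widetilde v_T$ therefore changes the expectation in the lemma by at most $4(\gamma/\vartheta)^{1/2}$.

For each value $y$ of $M$, define
\[
F_y(x)=\E_T\{\Psi(y,T)\,G(\langle\widetilde v_T,x-\E\xi\rangle)\},\qquad \bar F_y=\E F_y(\xi).
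\]
Split $\Psi$ into its positive and negative parts, and $G$ into its two convex parts. This writes $F_y$ as a signed sum of four convex functions. Each is $\vartheta^{1/2}$-Lipschitz, since $\E_T|\langle\widetilde v_T,x-x'\rangle|\le\vartheta^{1/2}|x-x'|$. By Talagrand's inequality and H\"older's inequality,
\[
\log\E\exp[s\{F_y(\xi)-\bar F_y\}]\le Cs^2\vartheta\quad\text{for all $y$ and all real $s$}.
\]
The Donsker--Varadhan inequality, applied to the joint law of $(\xi,M)$ and the product of its marginals, gives
\[
s\,\E\{F_M(\xi)-\bar F_M\}\le I(\xi;M)+Cs^2\vartheta .
\]
Optimizing over $s$ yields $|\E\{F_M(\xi)-\bar F_M\}|\le C\{\vartheta I(\xi;M)\}^{1/2}$. Add the truncation error and optimize over $\vartheta$.
\end{proof}

\subsection{The least favorable path}

We may assume that
\begin{equation}\label{eq:reduce}
p^{k_u}=o(np)\quad\text{for every source with }k_u<d-|K_u| .
\end{equation}
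To see this, suppose that the theorem fails. The maximal risk is monotone in $\delta$. A diagonal argument then gives one subsequence along which its upper limit stays a fixed distance below $r(\Sigma_k)$ for every $\delta$. If \eqref{eq:reduce} fails there for a source $u$, pass to a further subsequence with $np=O(p^{k_u})$. Then $k_u\ge2$, and \eqref{eq:budget} holds with $k_u-1$ in place of $k_u$. This replacement does not decrease $\Sigma_k$. After finitely many steps we have a counterexample that satisfies \eqref{eq:reduce}.

Set $\psi_a=-a^\T V_0^{-1}\psi$, $e=-a^\T V_0^{-1}\varepsilon$ and $\sigma^2=\E(e^2\mid X)$. Then $e$ is a function of $(Y,U_{J_0})$, and $\sigma^2$ is a function of $U_{J_0}$. Fix a bounded $h\in\cH$ that depends on each $W_{\pi(t)}$ only through its label in some finite partition. Such functions are dense in $\cH$, and their components $D_Ah$ are of the same type.

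For $\lambda\in\mathbb R$, let $P_{\pi,\lambda}$ be the perturbation of $P_\pi$ with $\eta_0=\lambda\psi_a$ and $\eta_1=\lambda he$. Let $\widetilde P_{\pi,\lambda}$ be the same law, except that source $u$ uses $\lambda(\Pi_uh)e$ in place of $\eta_1$. This second law need not be transferable and serves only as a device. The likelihood ratios with respect to $P_\pi$ are $L_0\prod_uL_u$ and $L_0\prod_u\widetilde L_u$, where $L_0=\prod_{i\in\cS_0}\{1+\lambda n^{-1/2}\psi_a(U_i)\}$ and
\[
L_u=\prod_{i\in\cS_u}\{1+\lambda n^{-1/2}h(U_i)e_i\},\qquad
\widetilde L_u=\prod_{i\in\cS_u}\{1+\lambda n^{-1/2}\Pi_uh(U_i)e_i\}.
\]
All these ratios have bounded second moments.

Finally, take disjoint sets $\Lambda_1,\ldots,\Lambda_d\subseteq[p]$ of size $N=\lfloor p/d\rfloor$. Draw the $\pi(t)$ independently and uniformly from $\Lambda_t$. In the next subsection, $\E$ refers to this prior followed by $P_\pi$.

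\subsection{The messages miss the higher-order interactions}

Fix $\lambda$ and a source $u$ with $k_u<d-|K_u|$. Condition on $\pi(t)$ for $t\in K_u$; all bounds below are uniform in these values. Relabel the indices so that $[d]\setminus K_u=[d']$, and put $\tau=(\pi(1),\ldots,\pi(d'))$. The law of $\cS_u$ does not depend on $\tau$. Its columns in $\Lambda_1,\ldots,\Lambda_{d'}$ have i.i.d.\ entries with law $\nu$ and are independent of the rest of $\cS_u$.

Write $h=h_0+h_1+\cdots+h_{d'}$, where $h_0=\Pi_uh$ and, for $t\ge1$,
\[
h_t=\sum\{D_Ah:\ |A\setminus K_u|>k_u,\ \max(A\setminus K_u)=t\}.
\]
For $0\le t\le d'$, let
\[
\Delta_t=\lambda n^{-1/2}\sum_{i\in\cS_u}h_t(U_i)e_i,\qquad s_t^2=\lambda^2c_u\E_{\F_u}(\sigma^2h_t^2).
\]
The variables $h_te$ are uncorrelated under $\F_u$. For $1\le t'<t$, this follows by integrating out coordinate $t$. For $t'=0$, it follows from $\sigma^2h_0/w_u\in\cH_u$ and $h_t\perp\cH_u$. Expanding the logarithms therefore gives
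\begin{equation}\label{eq:lan}
\E\Big|L_u-\prod_{t=0}^{d'}\exp(\Delta_t-s_t^2/2)\Big|\to0,\qquad
\E\big|\widetilde L_u-\exp(\Delta_0-s_0^2/2)\big|\to0 .
\end{equation}
The convergence holds in mean because all terms have bounded second moments. For the exponentials, this follows from Hoeffding's lemma.

\begin{lemma}\label{l:two}
Let $(\cS_u,M)$ be independent of $\tau$, with $I(\cS_u;M)=o\{\min(p^{k_u+1},np)\}$. Let $G_1,\ldots,G_{d'}$ be fixed bounded functions, each a difference of two convex Lipschitz functions, and put $\bar G_t=\E G_t\{N(0,s_t^2)\}$. Then
\[
\sup_{|\Psi|\le1}\Big|\E\Big[\Psi(M,\tau)\Big\{\prod_{t=1}^{d'}G_t(\Delta_t)-\prod_{t=1}^{d'}\bar G_t\Big\}\Big]\Big|\to0 .
\]
\end{lemma}

\begin{proof}
Write the difference of the products as
\[
\sum_t\Big\{\prod_{t'<t}G_{t'}(\Delta_{t'})\Big\}\{G_t(\Delta_t)-\bar G_t\}\prod_{t'>t}\bar G_{t'} ,
\]
and fix $t$. Let $\cS^-$ be the sample $\cS_u$ without the columns in $\Lambda_t$, and let $T=(\tau_1,\ldots,\tau_{t-1})$. The variables $\Delta_{t'}$ with $1\le t'<t$ are functions of $(\cS^-,T)$. After averaging over $\tau_{t+1},\ldots,\tau_{d'}$, it suffices to show that
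\begin{equation}\label{eq:step}
\E[\Psi'(M,\cS^-,T,\tau_t)\{G_t(\Delta_t)-\bar G_t\}]\to0\quad\text{uniformly over }|\Psi'|\le1 .
\end{equation}

For $j\in\Lambda_t$, let $\xi_j$ encode the labels in column $j$ by standard basis vectors. Define a vector $v_T$, indexed by observations $i$ and labels $b$, by
\[
v_T(i,b)=\lambda n^{-1/2}e_i\,h_t(U_{K_u,i},W_{i,T_1},\ldots,W_{i,T_{t-1}},b).
\]
It is a function of $(\cS^-,T)$. Since $h_t$ integrates to zero in its last argument, $\Delta_t=\langle v_T,\xi_j-\E\xi_j\rangle$ when $\tau_t=j$.

Let $T'$ be an independent copy of $T$. Given $(T,T')$, the inner product $\langle v_T,v_{T'}\rangle$ is $n^{-1}$ times a sum of $n_u$ bounded i.i.d.\ terms. These terms have mean zero if $T$ and $T'$ agree in fewer than $k_u$ positions. Indeed, each component $D_Ah$ of $h_t$ involves at least $k_u$ positions in $[t-1]$, so it involves a position $s$ with $T_s\ne T_s'$. Column $T_s$ does not enter $v_{T'}$, and integrating it out gives zero. The probability of at least $k_u$ agreements is at most $2^dN^{-k_u}$. Hence
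\begin{equation}\label{eq:gamma}
\E\langle v_T,v_{T'}\rangle^2\le C(n^{-1}+p^{-k_u}).
\end{equation}
The $\xi_j$ are independent of each other and of $\cS^-$. The chain rule therefore gives
\begin{equation}\label{eq:super}
\frac1N\sum_{j\in\Lambda_t}I(\xi_j;M\mid\cS^-)\le\frac1NI(\cS_u;M).
\end{equation}

Apply Lemma~\ref{l:one} conditionally on $(\cS^-,\tau_t)$. Then average, using H\"older's inequality, \eqref{eq:gamma} and \eqref{eq:super}. This shows that replacing $G_t(\Delta_t)$ in \eqref{eq:step} by $\E\{G_t(\Delta_t)\mid\cS^-,\tau\}$ changes the expectation by at most
\[
C\Big\{\Big(\frac1{np}+\frac1{p^{k_u+1}}\Big)I(\cS_u;M)\Big\}^{1/4}=o(1).
\]
Given $(\cS^-,\tau)$, the variable $\Delta_t$ is a sum of independent centered terms bounded by $Cn^{-1/2}$. Their total variance tends to $s_t^2$ in probability, by the law of large numbers. The Lindeberg theorem gives $\E\{G_t(\Delta_t)\mid\cS^-,\tau\}\to\bar G_t$ in probability, and hence in mean. This proves \eqref{eq:step}.
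\end{proof}

\begin{lemma}\label{l:three}
Fix $\lambda$. Uniformly over functions $\Phi$ of $\pi$, the target sample, the messages and the shared seed with $|\Phi|\le1$,
\[
\E_\pi\big(\E_{P_{\pi,\lambda}}\Phi-\E_{\widetilde P_{\pi,\lambda}}\Phi\big)\to0 .
\]
\end{lemma}

\begin{proof}
The difference equals $\sum_u\E\{\Phi L_{-u}(L_u-\widetilde L_u)\}$, where $L_{-u}=L_0\prod_{v<u}\widetilde L_v\prod_{v>u}L_v$. The term for $u$ vanishes if $k_u\ge d-|K_u|$, because $\Pi_u$ is then the identity. Fix any other $u$, and condition on $\pi(t)$ for $t\in K_u$ as above.

Given $\pi$, the ratio $L_{-u}$ is independent of $\cS_u$ and has a bounded second moment. Also $\E(|L_u-\widetilde L_u|\mid\pi)\le2$. Replacing $L_{-u}$ by $\min(L_{-u},R)$ thus costs at most $C/R$.

Write $O_u=(O',O'')$. Here $O'$ contains the target sample, the shared seed, and the samples and seeds of the sources in $H_u\setminus\{u\}$. By the definition of $H_u$, the messages $M_u$ are determined by $\cS_u$, the seed of $u$, and $O'$. The law of $\cS_v$ depends on $\pi$ only through its restriction to $J_0\cup J_v$. It follows that $(\cS_u,M_u,O')$ is independent of $(\tau,O'')$, and that
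\[
I(\cS_u;M_u,O')=I(\cS_u;M_u\mid O_u)\le\Disc_u .
\]
Every message is a function of $(M_u,O_u)$, by induction along the schedule. Integrating out $O''$ therefore replaces $\Phi\min(L_{-u},R)$ by a function $\Psi(M_u,O',\tau)$ bounded by $R$.

Next we add the low-order statistics to the message. Grouping the components of $h_0$ by the set $A\setminus K_u$ gives
\[
\Delta_0=\sum_{A'\subseteq[d'],\ |A'|\le k_u}\Delta_{0,A'}(\tau_{A'}).
\]
Each term is $n^{-1/2}$ times a sum of bounded centered i.i.d.\ variables, and it depends on $\tau$ only through $\tau_{A'}$. As $A'$ and $\tau_{A'}$ vary, there are $O(p^{k_u})$ such statistics. Clip each to $[-R',R']$ and round it to precision $1/R'$. Let $M$ consist of $M_u$, $O'$ and this list. Then $(\cS_u,M)$ is independent of $\tau$. For fixed $R'\ge2$, \eqref{eq:budget} and \eqref{eq:reduce} give
\[
I(\cS_u;M)\le\Disc_u+Cp^{k_u}\log R'=o\{\min(p^{k_u+1},np)\}.
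\]

Let $\Gamma$ be $\exp(\Delta_0-s_0^2/2)$ computed from the rounded list. It is a bounded function of $(M,\tau)$. Take $G_t(x)=\exp\{\min(x,R')-s_t^2/2\}$. Adding $\exp(R'-s_t^2/2)(x-R')_+$ to $G_t$ gives a convex Lipschitz function, so Lemma~\ref{l:two} applies and yields
\[
\E\Big[\Psi\,\Gamma\Big\{\prod_{t\ge1}G_t(\Delta_t)-\prod_{t\ge1}\bar G_t\Big\}\Big]\to0 .
\]
All the statistics involved are uniformly sub-Gaussian, and $\bar G_t\to1$ as $R'\to\infty$. Together with \eqref{eq:lan}, this gives
\[
\lim_{R'\to\infty}\limsup_{n\to\infty}\Big\{\E\Big|L_u-\Gamma\prod_{t\ge1}G_t(\Delta_t)\Big|+\E\Big|\widetilde L_u-\Gamma\prod_{t\ge1}\bar G_t\Big|\Big\}=0 .
\]
Let $n\to\infty$, then $R'\to\infty$, and then $R\to\infty$.
\end{proof}

\subsection{Completion of the proof}

We use the H\'ajek--Le Cam theorem in the following form (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that experiments indexed by $\lambda\in\mathbb R$ are locally asymptotically normal with information $\mathcal J>0$, and that $\sqrt n\{\mu_n(\lambda)-\mu_n(0)\}\to\lambda\dot\mu$. Then every sequence of estimators $\widehat\mu$ satisfies
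\[
\sup_{F\subset\mathbb R\text{ finite}}\liminf_n\max_{\lambda\in F}\E_\lambda\,\ell\{\sqrt n\,|\widehat\mu-\mu_n(\lambda)|\}\ge\E\,\ell\{|N(0,\dot\mu^2/\mathcal J)|\}.
\]

By monotone convergence, we may assume that $\ell$ is bounded. We may also assume that $a^\T\Sigma_ka>0$, since the claim is otherwise trivial. Put $\mu_n(\lambda)=a^\T\beta(P_{\pi,\lambda})$, which does not depend on $\pi$. Consider the experiment in which $\pi$ is drawn from the prior, the samples are drawn from $\widetilde P_{\pi,\lambda}$, and everything is observed, including $\pi$ and the seeds. Its scores are bounded, so it is locally asymptotically normal. The form of the likelihood ratios and \eqref{eq:deriv} give
\[
\mathcal J=\E_\Q\psi_a^2+\sum_uc_u\E_\Q\{\sigma^2(\Pi_uh)^2/w_u\},\qquad
\dot\mu=\E_\Q\psi_a^2+\E_\Q(\sigma^2h).
\]

For a finite set $F$ and large enough $\delta$, all the laws $P_{\pi,\lambda}$ with $\lambda\in F$ belong to $\mathcal N_n(\delta)$. The maximal risk over $\mathcal N_n(\delta)$ is then at least the maximum over $\lambda\in F$ of the risk averaged over $\pi$. By Lemma~\ref{l:three}, replacing $P_{\pi,\lambda}$ by $\widetilde P_{\pi,\lambda}$, with the same estimand $\mu_n(\lambda)$, changes each average by $o(1)$. Hence, whenever $\mathcal J>0$,
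\[
\mathcal R(\widehat\beta)\ge\E\,\ell\{|N(0,\dot\mu^2/\mathcal J)|\}.
\]
Now let $h\to\omega_k$ in $\cH$. By \eqref{eq:pyth} with $f=\sigma^2$ and $\alpha=\alpha^*$, both $\mathcal J$ and $\dot\mu$ tend to $\E_\Q\psi_a^2+\E_\Q(\sigma^2\omega_k)=a^\T\Sigma_ka$. This proves Theorem~\ref{t:lower}. \qed

\section{Proofs of Theorem \ref{t:upper} and Proposition \ref{p:cat}}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Let $\pi=\pi_n$ be the placement of $P_n$. We first work under $P_\pi$. With probability tending to one, $\widehat K_u=\pi(K_u)$ for all $u$, and the cells of $U$ that contain target observations are exactly those of positive probability. On this event the target uses a fixed finite collection of table entries.

For a fixed bounded function $\phi$ of $U$, we claim that
\begin{equation}\label{eq:aipw}
\widehat\theta_u(\phi)=\frac1{n_u}\sum_{i\in\cS_u}(\phi w_u\varepsilon)_i+\frac1n\sum_{i\in\cS_0}(\phi m)_i+o_p(n^{-1/2}).
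\end{equation}
Consider the contribution of one half of the data to the remainder, conditionally on the other half. Its variance is $o_p(n^{-1})$, because the fits are bounded and consistent. Its mean is
\[
\tfrac12\E_\Q\{\phi\,(\widehat w_u/w_u-1)(m-\widehat m_u)\}+O(n^{-1})=o_p(n^{-1/2}).
\]
This proves \eqref{eq:aipw}.

Since $J_0\subseteq K_u$, independence gives $\E_\Q(1_{C\times C'}m)=\E_\Q(1_Cm)\,\Q(C')$. By \eqref{eq:aipw}, the encoded value \eqref{eq:code} is therefore $O_p(1)$ for each retained entry. Each retained entry is thus decoded with error $o_p(n^{-1/2})$. Under the alternative encoding the error is $O(n^{-1})$.

By independence, the mean of $w_u$ on a cell of $U$ equals its mean on the corresponding cell of $U_{K_u}$, which $\bar w_u$ estimates consistently. The objective in \eqref{eq:qp} therefore converges to $\sum_uc_u^{-1}\E_\Q(w_u\alpha_u^2)$. This is a positive definite quadratic form on a finite-dimensional space. Hence $\widehat\alpha\to\alpha^\circ$ in probability, where $\alpha^\circ$ minimizes the form among admissible splits that are constant on cells. Since $\sum_u\widehat\alpha_u=1$ exactly, linearity and \eqref{eq:aipw} give
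\[
\sum_u\widehat\theta_u(\widehat\alpha_u)=\sum_u\frac1{n_u}\sum_{i\in\cS_u}(\alpha_u^\circ w_u\varepsilon)_i+\frac1n\sum_{i\in\cS_0}m_i+o_p(n^{-1/2}).
\]
Condition~\ref{c:ee} and the uniform law of large numbers show that $\widehat\beta_{\rm tab}$ is consistent. With probability tending to one it is an interior minimizer with a nonsingular Jacobian, and hence a root. A Taylor expansion gives
\begin{equation}\label{eq:lin}
\widehat\beta_{\rm tab}-\beta_0=-V_0^{-1}\Big\{\sum_u\frac1{n_u}\sum_{i\in\cS_u}(\alpha_u^\circ w_u\varepsilon)_i+\frac1n\sum_{i\in\cS_0}\psi_i\Big\}+o_p(n^{-1/2}).
\end{equation}

The ratio $dP_n/dP_\pi$ has a bounded second moment, so \eqref{eq:lin} also holds under $P_n$. Because $\sum_u\alpha_u^\circ=1$, the mean under $P_n$ of the expression in braces is
\[
n^{-1/2}\{\E_\Q(\varepsilon\eta_1)+\E_\Q(\psi\eta_0)\}.
\]
This matches \eqref{eq:deriv}. The summands are bounded, and their covariances converge to those under $P_\pi$. The Lindeberg theorem gives the stated limit.

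It remains to compare $\alpha^\circ$ with $\alpha^*$. By \eqref{eq:pyth} with $f=1$, the split $\alpha^\circ$ minimizes $\sum_uc_u^{-1}\E_\Q\{w_u(\alpha_u-\alpha_u^*)^2\}$ among admissible splits that are constant on cells. The conditional expectation of $\alpha^*$ given the cell of $U$ is one such split, because this operation maps functions of $U_A$ to functions of $U_A$. It equals $\alpha^*$ for categorical covariates. In general it converges to $\alpha^*$ in $L_2$ as the partitions are refined, by martingale convergence. The same conclusions then hold for $\alpha^\circ$. Since $\Omega$ is bounded, the claims about $\Sigma(\alpha^\circ)$ follow.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:cat}]
Discard covariate values of probability zero. For each $A\subseteq[p]$ of size $d$ and each cell of $(Z,W_A)$, compute two statistics: the ratio of the source frequency to the target frequency, and the source average of $S_a$. All cell probabilities are bounded below. By Hoeffding's inequality and a union bound, these statistics are uniformly within $O_p\{(\log p/n)^{1/2}\}$ of their population values.

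Select $j$ if either statistic differs by more than $(\log p/n)^{1/4}$ between two cells that differ only in $W_j$. If more than $d$ covariates are selected, select none. Suppose that $j\notin\pi(J_0\cup J_u)$. Then $W_j$ has law $\nu$ and is independent of all other variables under both $\Q$ and $\F_u$, so the population differences vanish. Suppose instead that $j\in\pi(J_0\cup J_u)$. For $A=\pi([d])$, the population values are $1/w_u$ and $m$, and some difference is a fixed nonzero quantity. The selection is therefore consistent.

On the selected covariates, estimate $w_u$ by cell frequency ratios and $m$ by cell averages, clipped to the known bounds. Carrying out the selection and the fit on each half of the data gives errors of order $O_p(n^{-1/2})$.
\end{proof}

\section{Proofs of the Corollaries and Proposition \ref{p:example}}

\begin{proof}[Proof of Corollary \ref{co:exact}]
The lower bound is Theorem~\ref{t:lower}. For the upper bound, let $R_n\to\infty$ so slowly that $p^{k_u}\log R_n=o(B_u)$ for all $u$. For fixed partitions, the table protocol then meets the budgets for large $n$. By Theorem~\ref{t:upper}, its risk is $r\{\Sigma(\alpha^\circ)\}$, which tends to $r(\Sigma_k)$ under refinement.
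\end{proof}

\begin{proof}[Proof of Corollary \ref{co:lc}]
For one round and $k=0$, the projection $\Pi_u$ is the conditional expectation given $U_{J_0\cup J_u}$. Put
\[
b=\Big(\sum_uc_u/\E_\Q w_u\Big)^{-1},\qquad\omega=b\Big\{1+\sum_u(w_u/\E_\Q w_u-1)\Big\}.
\]
Then $\omega\in\cH_+$, and disjointness gives $\Pi_u\omega=bw_u/\E_\Q w_u$. Thus $\omega$ solves \eqref{eq:omega}. The density ratios are independent of $\Omega$, so
\[
\E_\Q(\omega\Omega)=b\,\E_\Q\Omega=\Big[\sum_uc_u\{\E_\Q(w_u\Omega)\}^{-1}\Big]^{-1}.
\]
Hence $\Sigma_0=\Sigma_\LC$, and Theorem~\ref{t:lower} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:pool}]
The pooled split $c_u\omega_\pool/w_u$ is admissible if and only if $k_u\ge\kappa_u$ for all $u$. For (i), take $k_u=\kappa_u-1$ and $k_v=d$ for $v\ne u$. The optimal admissible split $\alpha^*$ then differs from the pooled split. Apply \eqref{eq:pyth} in the unrestricted case to this split, with $f=\sigma^2>0$. This gives $a^\T\Sigma_ka>a^\T\Sigma_\pool a$, and Theorem~\ref{t:lower} proves (i). For (ii), take $k_u=\kappa_u$ for all $u$, so that $\Sigma_k=\Sigma_\pool$. Apply Theorem~\ref{t:upper} with the shorter encoding for each source.
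\end{proof}

\begin{proof}[Proof of Proposition \ref{p:example}]
Write $x_u=W_{\pi(u)}$ for $u\in[g]$. Since $\omega_\pool=(g+\rho\sum_ux_u)^{-1}$,
\[
\E_\Q\Big(\omega_\pool\prod_ux_u\Big)=\int_0^\infty e^{-gs}\{-\sinh(\rho s)\}^g\,ds\ne0 .
\]
The interaction of all $g$ shifted covariates is therefore present in $\omega_\pool$, and $\kappa_u=g-|H_u|$.

Now take the one-round schedule. The operator $\mathcal T$ is invertible on the functions of $x=(x_1,\ldots,x_g)$ that lie in $\cH_+$. Hence $\omega_k$ is a function of $x$, and it is independent of $\Omega$. By the Cauchy--Schwarz inequality,
\[
(\E_\Q h)^2=\langle h,\mathcal T\omega_k\rangle^2\le\langle h,\mathcal Th\rangle\,\E_\Q\omega_k,
\]
with equality at $h=\omega_k$. Thus $1/\E_\Q\omega_k$ is the minimum of $\langle h,\mathcal Th\rangle$ over functions of $x$ with mean one. This form is convex and invariant under permutations of $x$. We may therefore take $h=\sum_{A\subseteq[g]}(-1)^{|A|}y_{|A|}\prod_{t\in A}x_t$ with $y_0=1$. Then
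\[
\Pi_uh=\sum_{A\not\ni u,\ |A|\le k}(-1)^{|A|}(y_{|A|}-y_{|A|+1}x_u)\prod_{t\in A}x_t ,
\]
and orthogonality gives
\[
\langle h,\mathcal Th\rangle=g\sum_{j=0}^kb_j(y_j^2-2\rho y_jy_{j+1}+y_{j+1}^2)
=g(1-\rho^2)\sum_{j=0}^kb_j\Big\{y_j^2+\frac{(y_{j+1}-\rho y_j)^2}{1-\rho^2}\Big\}.
\]
Minimize successively over $y_{k+1},\ldots,y_1$, using
\[
\min_{y'}\Big[b\Big\{y^2+\frac{(y'-\rho y)^2}{1-\rho^2}\Big\}+zy'^2\Big]=\frac{b(b+z)}{b+(1-\rho^2)z}\,y^2 .
\]
This gives \eqref{eq:rec}. The map $z\mapsto b(b+z)/\{b+(1-\rho^2)z\}$ is positive and strictly increasing on $[0,\infty)$, and it tends to $b+z$ as $\rho\to1$. The last two claims follow.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{Proceedings of STOC}.

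Chakrabarti, A. and Regev, O. (2012). An optimal lower bound on the communication complexity of gap-Hamming-distance. \emph{SIAM Journal on Computing}, 41, 1299--1317.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21, C1--C68.

Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. arXiv:1803.01420.

Duchi, J. C., Jordan, M. I., Wainwright, M. J. and Zhang, Y. (2014). Optimality guarantees for distributed statistical estimation. arXiv:1405.0782.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Annals of Statistics}, 9, 586--596.

Guo, T., Karimireddy, S. P. and Jordan, M. I. (2024). Collaborative heterogeneous causal inference beyond meta-analysis. arXiv:2404.15746.

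Han, L., Hou, J., Cho, K., Duan, R. and Cai, T. (2021). Federated adaptive causal estimation (FACE) of target treatment effects. arXiv:2112.09313.

Khellaf, R., Bellet, A. and Josse, J. (2024). Federated causal inference: multi-study ATE estimation beyond meta-analysis. arXiv:2410.16870.

Li, S. and Duan, R. (2024). Efficient collaborative learning of the average treatment effect under data sharing constraints. arXiv:2410.02941.

Li, S. and Luedtke, A. (2023). Efficient estimation under data fusion. \emph{Biometrika}, 110, 1041--1054.

Liberty, E., Mitzenmacher, M., Thaler, J. and Ullman, J. (2016). Space lower bounds for itemset frequency sketches. \emph{Proceedings of PODS}. arXiv:1407.3740.

Lin, D. Y. and Zeng, D. (2010). On the relative efficiency of using summary statistics versus individual-level data in meta-analysis. \emph{Biometrika}, 97, 321--332.

Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. \emph{Proceedings of AISTATS}.

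Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. \emph{Advances in Neural Information Processing Systems}, 27.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publications Math\'ematiques de l'IH\'ES}, 81, 73--205.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Veach, E. and Guibas, L. J. (1995). Optimally combining sampling techniques for Monte Carlo rendering. \emph{Proceedings of SIGGRAPH}.

Xu, A. and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. \emph{Advances in Neural Information Processing Systems}, 30.

Zhan, H., Kim, J. K. and Qiu, Y. (2025). Multi-source learning for target population by high-dimensional calibration. arXiv:2512.04412.

\endgroup
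\end{document}
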